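\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large\bf MARGINAL LIKELIHOOD TUNING OF SINGLE PENALTY RELEVANCE VECTOR MACHINES: AN ORACLE INEQUALITY AND A SHARP CONDITION ON THE PRIOR}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The single penalty relevance vector machine (SPRVM) is a Bayesian kernel regression model with prior $\lambda^{a-1}e^{-b\lambda}$ on its penalty parameter. Its kernel parameter and error precision can be estimated by maximizing the marginal likelihood, but this has been reported to predict poorly. In this article we determine when it works. We assume $n$ independent and identically distributed observations, a regression function bounded by one, and normal errors with variance in $[1/n,1]$. The precision is searched over $[1/n,n]$, the kernel parameter is unrestricted, and predictions are clipped. For $a>-1/2$ we prove an oracle inequality for the out of sample error whose constant depends only on $(a,b)$, and not on the number or the distribution of the covariates. With the Gaussian kernel it gives universal consistency. For a fixed number of bounded covariates it also gives the minimax rate up to logarithms, adaptively in the H\"older smoothness and the intrinsic dimension. For this kernel the condition on $a$ is sharp. If $a\le-1/2$, as for the recommended prior $\lambda^{-2}$, and there are enough distinct covariate vectors, then the marginal likelihood is unbounded whatever the responses, and maximizing it drives the predictor towards polynomials of bounded degree. We also show that universal consistency fails when each coefficient has its own penalty and all parameters are estimated by marginal likelihood.
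\end{abstract}

\section{Introduction}

Suppose that responses $y_i\in\R$ and covariate vectors $x_i\in\R^p$ are related by $y_i=h(x_i)+\epsilon_i$ for $i=1,\dots,n$, and that we wish to predict the response at a new covariate vector. Kernel methods estimate $h$ by a function of the form $\beta_0+\sum_j\beta_jk_\theta(\cdot,x_j)$. Their accuracy depends on the kernel parameter $\theta$ and on how strongly the coefficients are penalized. One attraction of a Bayesian formulation is that the marginal likelihood can choose these quantities without holding out any data.

The relevance vector machine (RVM) of \citet{tip} gives every coefficient its own penalty parameter and estimates the penalties in this way. \citet{dr-imp} showed that the improper priors used to motivate RVM give an improper posterior. \citet{dr} then introduced the single penalty relevance vector machine (SPRVM), which has one penalty $\lambda$ with prior $\lambda^{a-1}e^{-b\lambda}$. They gave conditions for posterior propriety and for geometric ergodicity of its Gibbs sampler, and recommended the prior $\lambda^{-2}$. To estimate $\theta$ and the error precision $\xi$ they tried both cross validation and marginal likelihood, calling the latter method SPRVM-ML. It did much worse than cross validation on one of their three datasets, and they advised against it. This leaves open whether a large marginal likelihood guarantees accurate prediction, and whether a single penalty has any statistical advantage over multiple penalties.

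There are reasons for caution. Likelihood based smoothing parameters can give suboptimal rates for splines \citep{wahba} and in the white noise model \citep{svv}, and \citet{lotfi} give examples of both underfitting and overfitting. On the positive side, \citet{rs} give general testing and entropy conditions for contraction of empirical Bayes posteriors, and \citet{hs} study a squared exponential type prior in the white noise model. Adaptive rates for Gaussian kernels are also known when the bandwidth has a suitable prior \citep{vv,djvz,tang} or is chosen on a validation sample \citep{hamm}. Among these, the prior of \citet{djvz} is the closest to SPRVM, while \citet{tang} and \citet{hamm} treat covariates of low intrinsic dimension. For Bayesian RVMs, \citet{fg} obtain contraction at the training points with a fixed kernel parameter and a well conditioned kernel matrix. We are not aware of an out of sample guarantee for marginal likelihood tuning that allows an unrestricted bandwidth, an unknown error variance and an arbitrary covariate distribution.

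In this article we prove such a guarantee for SPRVM. We work with a bounded regression function, normal errors, $\xi\in[1/n,n]$ and clipped predictions, as specified in Sections \ref{s2} and \ref{s3}. For $a>-1/2$, the marginal likelihood controls the prediction error simultaneously for all $(\theta,\xi)$. The constant in the resulting oracle inequality is free of $p$ and of the covariate distribution, so the inequality also applies when $p$ is far larger than $n$. For the Gaussian kernel we show that SPRVM-ML is universally consistent if and only if $a>-1/2$, and that in this case it adapts to H\"older smoothness and intrinsic dimension up to logarithmic factors. The recommended value $a=-1$ lies on the wrong side of the threshold, and for it the maximizer does not exist. We also show that RVM, with its Gaussian kernel parameter chosen by marginal likelihood, is not universally consistent. Thus a single penalty with a suitable prior has a guarantee that multiple penalties lack.

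Both ends of the range of $\theta$ cause difficulty. As $\theta\to\infty$ the kernel matrix approaches a matrix of rank one, and this produces the threshold. When $\theta$ is small or $p$ is large, the kernel matrix can imitate the error covariance. A fit with a large likelihood may then nearly interpolate the data, so its prediction error cannot be bounded through its error at the training points.

Section \ref{s2} states our assumptions and treats RVM. Section \ref{s3} contains the oracle inequality and the sharp condition for SPRVM. Rates of convergence are derived in Section \ref{s4}, and Section \ref{s5} concludes. Lemmas and proofs are collected in two appendices.

\section{Relevance Vector Machine}\label{s2}

Let $G_\theta$ be the $n\times n$ matrix with entries $k_\theta(x_i,x_j)$ and let $K_\theta=[\one,G_\theta]$, where $\one$ is a vector of ones. For $\beta=(\beta_0,\dots,\beta_n)$ write $h_{\theta,\beta}(x)=\beta_0+\sum_{j=1}^n\beta_jk_\theta(x,x_j)$. The $N(\mu,\Sigma)$ density is denoted by $\phi(\cdot;\mu,\Sigma)$. We use the following assumptions.
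\begin{enumerate}[label=(A\arabic*)]
\item The $x_i$ are independent draws from a distribution $P$ on $\R^p$, and $y_i=h(x_i)+\sigma z_i$, where the $z_i$ are independent $N(0,1)$ variables independent of the covariates. Also, $|h|\le1$ and $1/n\le\sigma^2\le1$.
\item For each $\theta>0$, $k_\theta$ is a measurable positive semidefinite kernel with values in $[0,1]$ and $k_\theta(x,x)=1$. For each $(x,x')$, $k_\theta(x,x')$ is continuous and nondecreasing in $\theta$.
\end{enumerate}
The Gaussian kernel $\exp(-\|x-x'\|^2/\theta^2)$ and the Laplace kernel $\exp(-\|x-x'\|/\theta)$ satisfy (A2). Throughout, the error precision $\xi$ ranges over $\Xi=[1/n,n]$. The prediction error of a function $g$ is
\[
R(g)=\int(g-h)^2\,dP.
\]
Clipping is denoted by $Tu=\max\{-1,\min(u,1)\}$, and it acts pointwise on functions and vectors. Note that $R(Tg)\le R(g)$.

In RVM, $y|\beta\sim N(K_\theta\beta,\xi^{-1}I)$ and $\beta\sim N(0,\Gamma)$, where $\Gamma={\rm diag}(\lambda_0^{-1},\dots,\lambda_n^{-1})$ and $\lambda_j\in(0,\infty]$. We consider the version in which $(\theta,\xi,\Gamma)$ is estimated from the marginal likelihood
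\begin{equation}\label{eq:rvm}
\phi(y;0,\xi^{-1}I+K_\theta\Gamma K_\theta^T).
\end{equation}
This is bounded because $\xi\le n$. Let $\hat h_{\rm RVM}$ be the posterior mean of $h_{\theta,\beta}$ at any point where \eqref{eq:rvm} is at least half of its supremum.

\begin{theorem}\label{t:rvm}
Consider the Gaussian kernel and assume (A1), with $(P,h,\sigma)$ fixed as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $P$ has no atoms and $\int h^2dP<1.27\sigma^2$, then there is $c>0$ such that $n^{-1}\sum_i\{\hat h_{\rm RVM}(x_i)-h(x_i)\}^2\ge c$ with probability tending to one.
\item There is a distribution $P$ on $[0,2]$ without atoms such that, for $h(x)=x/2$ on $[0,2]$ and $\sigma=1$, we have $R(T\hat h_{\rm RVM})\ge0.01$ with probability tending to one.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix B.

\begin{remark}
Overfitting by RVM with narrow basis functions has been observed before, for example by \citet{se}. Part (i) concerns the fitted values only. Part (ii) shows that prediction can fail as well, even for a linear regression function. The distribution used there has a singular component.
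\end{remark}

\section{Single Penalty Relevance Vector Machine}\label{s3}

The SPRVM of \citet{dr} is
\begin{equation}\label{eq:model}
y|\beta,\xi,\theta\sim N(K_\theta\beta,\xi^{-1}I),\qquad \beta|\lambda\sim N(0,\lambda^{-1}I),\qquad \pi(\lambda)=\lambda^{a-1}e^{-b\lambda}.
\end{equation}
We always assume that $b>0$ or $a<b=0$, since $a\ge b=0$ gives an improper posterior. Put $v=1/\lambda$, $\alpha=-a$ and $\Sigma_{\theta,\xi,v}=\xi^{-1}I+vK_\theta K_\theta^T$. The marginal likelihood is
\begin{equation}\label{eq:m}
m_{\theta,\xi}(y)=\int_0^\infty\phi(y;0,\Sigma_{\theta,\xi,v})\,v^{\alpha-1}e^{-b/v}\,dv,
\end{equation}
and the normalized integrand is the posterior density of $v$. Given $v$, the posterior mean of $\beta$ is the ridge estimate $\hat\beta=vK_\theta^T\Sigma_{\theta,\xi,v}^{-1}y$. Write $\hat h_{\theta,\xi,v}=h_{\theta,\hat\beta}$ and define
\[
\bar h_{\theta,\xi}=\Ex[\hat h_{\theta,\xi,v}\,|\,y,\theta,\xi],\qquad
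\tilde h_{\theta,\xi}=\Ex[T\hat h_{\theta,\xi,v}\,|\,y,\theta,\xi].
\]
The first is the posterior predictive mean. The second clips each ridge fit before averaging, and it can be computed from the same Gibbs draws of $\lambda$. Our upper bounds are for $\tilde h_{\theta,\xi}$. SPRVM-ML maximizes \eqref{eq:m} over $(0,\infty)\times\Xi$.

We first show that this maximization degenerates when $a\le-1/2$. The data are fixed in the next theorem, and no model is assumed for them.

\begin{theorem}\label{t:flat}
Consider the Gaussian kernel, and let $a\le-1/2$ and $r=\lfloor-2a\rfloor+2$. Suppose that $n\ge r$ and that $x_1,\dots,x_n$ are distinct. Then the following hold for every $y\in\R^n$.
\begin{enumerate}[label=(\roman*)]
\item $m_{\theta,\xi}(y)$ is bounded on $(0,\theta_0]\times\Xi$ for every $\theta_0$, and it tends to infinity as $\theta\to\infty$, uniformly on $\Xi$. Hence there is no maximizer, and $\theta\to\infty$ along every maximizing sequence.
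\item As $\theta\to\infty$, $\bar h_{\theta,\xi}$ is within $O(\theta^{-2})$ of a polynomial of degree at most $2r-2$, uniformly on bounded subsets of $\R^p$ and in $\xi\in\Xi$. The polynomial may depend on $(\theta,\xi)$.
\item Let $q+1$ be the rank of the matrix $[\one,(\|x_i-x_j\|^2)_{i,j}]$ and suppose that $1<-2a<q$. As $\theta\to\infty$ and $\xi\to\xi_0\in\Xi$, $\theta^{4a+2}m_{\theta,\xi}(y)$ has a finite positive limit, and $\bar h_{\theta,\xi}$ converges pointwise to a function of the form $c_0+c_1^Tx+c_2\|x\|^2$.
\end{enumerate}
\end{theorem}
\noindent The proof, which also identifies the limit in (iii), is in Appendix B.

\begin{remark}
The columns of the matrix in (iii) span the values at $x_1,\dots,x_n$ of the affine functions and of $\|x\|^2$. Hence $q\ge3$ unless the points lie on a line or a circle. Apart from these cases, the marginal likelihood under the prior $\lambda^{-2}$ grows like $\theta^2$, and SPRVM-ML reduces to a regression on $x$ and $\|x\|^2$. Polynomial limits of Gaussian process regression are studied by \citet{bar}. \citet{bos} showed for spatial models that the prior on the variance governs the integrated likelihood at long correlation ranges. \citet{ko} found infinite length scale estimates for noiseless data that differ from the prior mean by a constant.
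\end{remark}

We now state the main result. Let $h_n=(h(x_1),\dots,h(x_n))^T$, let $\phi_0(y)=\phi(y;h_n,\sigma^2I)$, and define
\begin{align}
D(\theta,v)&=\log\det(I+v\sigma^{-2}K_\theta K_\theta^T),\nonumber\\
\Delta_n&=\inf_{\theta>0,\,v>0,\,\beta}\bigg\{\frac{\|h_n-K_\theta\beta\|^2}{\sigma^2}+\frac{\|\beta\|^2+b}{v}+D(\theta,v)\bigg\}.\label{eq:delta}
\end{align}
Thus $\Delta_n$ is the best balance of approximation error and complexity available to someone who knows $h$ and $\sigma$. Put $\omega(t)=t\log(e/t)$ for $0<t\le1$ and $\omega(t)=1$ for $t>1$. This function is nondecreasing, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

\begin{theorem}\label{t:oracle}
Assume (A1) and (A2), and let $a>-1/2$. Then $\sup m_{\theta,\xi}(y)<\infty$. There is a constant $C$, depending only on $(a,b)$, such that the following hold with probability at least $1-C/n$.
\begin{enumerate}[label=(\roman*)]
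\item For all $(\theta,\xi)\in(0,\infty)\times\Xi$,
\[
R(\tilde h_{\theta,\xi})\le C\,\omega\bigg(\frac1n\bigg[\log n+\log_+\frac{\phi_0(y)}{m_{\theta,\xi}(y)}\bigg]\bigg).
\]
\item For every $(\hat\theta,\hat\xi)$ at which $m_{\theta,\xi}(y)$ is at least half of its supremum,
\[
R(\tilde h_{\hat\theta,\hat\xi})\le C\,\omega\bigg(\frac{\log n+\Delta_n}{n}\bigg).
\]
\end{enumerate}
Suppose instead that $a\le-1/2$, that the kernel is Gaussian or Laplace, that $P$ has no atoms and that $n\ge r_1=\lceil-2a\rceil+5$. Restrict $\theta$ to $(0,\theta_0]$ everywhere, including in \eqref{eq:delta}. Then the same conclusions hold with $\log n$ replaced by $\log(n/\psi_*)$, where $\psi_*$ is the smallest eigenvalue of $(k_{\theta_0}(x_i,x_j))_{i,j\le r_1}$.
\end{theorem}
\noindent The proof is in Appendix B.

\begin{remark}
The main step is Lemma \ref{l:main}. If a ridge fit has a large likelihood, most eigenvalues of its covariance matrix must be close to $\sigma^2$. This may be achieved through a multiple of the identity contained in the kernel matrix. Subtracting that multiple changes the fitted values but leaves the predictions on a second sample unchanged. We show that the modified fitted values are close to $h_n$, and that on the two samples together the modified fit is close to a subspace of small dimension. A related separation of a kernel fit into a smooth part and spikes is used in work on benign overfitting \citep{bmr}. The use of Hellinger affinities with a finite net follows \citet{bc}.
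\end{remark}

Since a maximizer need not exist, we define consistency through maximizing sequences $(\theta_k,\xi_k)_{k\ge1}$ of \eqref{eq:m}. Call SPRVM-ML \emph{universally consistent} if, for every fixed $P$ without atoms, $|h|\le1$ and $\sigma\in(0,1]$, and for every choice of maximizing sequences, $\limsup_kR(\tilde h_{\theta_k,\xi_k})\to0$ in probability as $n\to\infty$.

\begin{theorem}\label{t:iff}
For the Gaussian kernel and any fixed $p$, SPRVM-ML is universally consistent if and only if $a>-1/2$. If $a\le-1/2$ and $P$ is uniform on $[0,1]^p$, there is an analytic $h$ with $|h|\le1$ such that, for all large $n$, almost surely $\liminf_kR(\tilde h_{\theta_k,\xi_k})\ge1/4$ along every maximizing sequence.
\end{theorem}
\noindent The proof is in Appendix B.

\begin{remark}
The degeneracy can be removed either by taking $a>-1/2$, for example $\pi(\lambda)=\lambda^{-5/4}$, or by bounding $\theta$. In the second case the price is $\log(1/\psi_*)$, which does not grow with $n$ when $P$ and $\theta_0$ are fixed. A numerical search over a bounded range may therefore never encounter the divergence. \citet{dr} do not report the range they searched, so we do not claim that Theorem \ref{t:flat} accounts for their numerical results.
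\end{remark}

\section{Predictive Performance}\label{s4}

Rates of convergence follow from upper bounds on $\Delta_n$. Let $\mathcal H_\theta$ be the reproducing kernel Hilbert space of $k_\theta$, with norm $\|\cdot\|_\theta$.

\begin{theorem}\label{t:rates}
Assume (A1) and (A2), let $a>-1/2$, and let $(\hat\theta,\hat\xi)$ be as in Theorem \ref{t:oracle}(ii). Each of the following bounds holds with probability at least $1-C/n$.
\begin{enumerate}[label=(\roman*)]
\item If $b=0$ and $h\in\mathcal H_\theta$ for some $\theta$, then, with $C$ depending only on $a$,
\[
R(\tilde h_{\hat\theta,\hat\xi})\le C\,\omega\bigg(\frac{\|h\|_\theta}{\sigma\sqrt n}+\frac{\log n}{n}\bigg).
\]
\item Let the kernel be Gaussian and let $s,d,A>0$. Suppose that the support of $P$ lies in a ball of radius $A$ and is covered by at most $A\delta^{-d}$ balls of radius $\delta$ for each $\delta\in(0,1]$. Suppose also that $h$ agrees on this support with a function on $\R^p$ whose H\"older norm of order $s$ is at most $A$. Then, with $C$ depending only on $(a,b,\sigma,p,s,d,A)$,
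\[
R(\tilde h_{\hat\theta,\hat\xi})\le C\,n^{-2s/(2s+d)}(\log n)^{p+2}.
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix B.

\begin{remark}
Part (i) places no restriction on $p$. In part (ii), $n^{-2s/(2s+d)}$ is the minimax rate when $P$ is uniform on a $d$ dimensional cube \citep{stone}. The procedure uses none of $s$, $d$, $A$ and $\sigma$, and $P$ need not have a density.
\end{remark}

\section{Conclusion}\label{s5}

Under (A1), with clipped predictions and the Gaussian kernel, unrestricted marginal likelihood tuning of the SPRVM kernel parameter is universally consistent exactly when $a>-1/2$. For these priors no other method, including cross validation, can improve its worst case rate over H\"older classes by more than a logarithmic factor. The same tuning applied to multiple penalties can be inconsistent. Our oracle inequality compares the error with $\Delta_n$, so cross validation may still do better for particular regression functions. We have also not treated non-normal errors, or decided whether the prediction failure in Theorem \ref{t:rvm}(ii) occurs for covariates with a density.

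\section{Appendix A: Some Useful Lemmas}

\noindent\textbf{Notation:} The singular values of a matrix $A$ are $\psi_1(A)\ge\psi_2(A)\ge\cdots$, padded with zeros. We write $\|A\|$, $\|A\|_F$ and $\|A\|_4$ for the $\ell^\infty$, $\ell^2$ and $\ell^4$ norms of this sequence. Sets in subscripts select rows and columns. Positive constants $c,C$ may change from line to line, and they are absolute in Lemmas \ref{l:sub} to \ref{l:unif}. In statements that hold with probability $1-C/n$ we may assume that $n$ is large. Under (A1), $\|y\|\le n$ with probability at least $1-C/n$, conditionally on the covariates.

We use three standard facts. First, with $\Sigma=\Sigma_{\theta,\xi,v}$,
\begin{equation}\label{eq:ridge}
y^T\Sigma^{-1}y=\min_\beta\{\xi\|y-K_\theta\beta\|^2+\|\beta\|^2/v\},
\end{equation}
and the minimizer $\hat\beta$ satisfies $\|\hat\beta\|^2\le v\xi\|y\|^2$ and $\|K_\theta\hat\beta\|\le\|y\|$. Second, for $z\sim N(0,I)$, a fixed vector $u$, a fixed matrix $A$ and $\tau\ge1$, each of
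\begin{equation}\label{eq:conc}
\begin{gathered}
\Big|\sum_ju_j(z_j^2-1)\Big|\le C\big(\|u\|\sqrt\tau+\tau\max_j|u_j|\big),\\
|u^Tz|\le C\|u\|\sqrt\tau,\qquad \|Az\|\le\|A\|_F+C\|A\|\sqrt\tau
\end{gathered}
\end{equation}
fails with probability at most $2e^{-\tau}$ \citep{blm}. Third, a sum of independent $[0,1]$ valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. This Chernoff bound also holds for sampling without replacement \citep[Theorem 4]{hoef}.

In Lemmas \ref{l:sub} to \ref{l:main}, $S$ is a uniformly distributed subset of $\{1,\dots,2n\}$ of size $n$.

\begin{lemma}\label{l:sub}
For any $2n\times2n$ matrix $A$ and integer $j\ge1$, we have $\psi_{2048j}(A)\le32\,\psi_j(A_{SS})$ with probability at least $1-3e^{-j}$.
\end{lemma}
\pf We adapt to singular values an argument for the rank of a random principal submatrix \citep{bcs}. We may assume that $t=\psi_{2048j}(A)>0$, so that $2048j\le2n$.

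Let $B$ be a matrix with $\psi_k(B)>0$, where $32$ divides $k$, and let the columns of $U$ be its first $k$ left singular vectors. Put each row index in a set $J$ independently with probability $1/8$. The squared row norms of $U$ lie in $[0,1]$ and sum to $k$. Hence ${\rm tr}(U_J^TU_J)\ge k/16$ with probability at least $1-e^{-k/64}$. The $k$ eigenvalues of $U_J^TU_J$ are at most one, so at least $k/32$ of them are then at least $1/32$. Since $B_JB_J^T\succeq\psi_k(B)^2U_JU_J^T$, we get $\psi_{k/32}(B_J)\ge\psi_k(B)/\sqrt{32}$.

Apply this to the rows of $A$ with $k=2048j$, and then to the columns of the result with $k=64j$ and an independent set $J'$. This gives $\psi_j(A_{JJ'})\ge t/32$ with probability at least $1-2e^{-j}$. By Hoeffding's inequality, $|J\cup J'|\le n$ except with probability $e^{-n/4}\le e^{-j}$. When this holds, complete $J\cup J'$ to a set $S$ of size $n$ uniformly at random. Otherwise draw $S$ uniformly. By symmetry $S$ is uniform, and in the first case $A_{JJ'}$ is a submatrix of $A_{SS}$. \done

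\begin{lemma}\label{l:clip}
Let $\bh\in[-1,1]^{2n}$ and let $V$ be a fixed subspace of $\R^{2n}$ of dimension at most $N$, where $N\ge1$. With probability at least $1-e^{-N}$, every $u\in V$ satisfies
\[
\|Tu-\bh\|^2\le C\|(Tu-\bh)_S\|^2+Cn\,\omega(N/n).
\]
\end{lemma}
\pf The left side is at most $8n$, so assume $N<n/4$. The clipped elements of an $N$ dimensional function space have an $\varepsilon$-net of size at most $(C/\varepsilon)^{CN}$ in $L^2$ of any probability measure, for $\varepsilon<1/2$ \citep[Theorems 9.4 and 9.5]{gkkw}. Thus $TV$ has a Euclidean $\sqrt N$-net $\mathcal N\subset TV$ with $\log|\mathcal N|\le Cn\,\omega(N/n)$. For $u\in\mathcal N$, the Chernoff bound gives
\[
\Pr\{\|(u-\bh)_S\|^2\le\|u-\bh\|^2/4\}\le\exp(-\|u-\bh\|^2/64).
\]
So with probability at least $1-e^{-N}$, all $u\in\mathcal N$ satisfy $\|u-\bh\|^2\le4\|(u-\bh)_S\|^2+64(N+\log|\mathcal N|)$. The triangle inequality completes the proof. \done

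\begin{lemma}\label{l:main}
Fix a positive semidefinite $2n\times2n$ matrix $\bG$, a vector $\bh\in[-1,1]^{2n}$, and numbers $\sigma\in(0,1]$, $\xi>0$, $v\ge0$ and $\beta_0\in\R$. Let $y=\bh_S+\sigma z$, where $z\sim N(0,I_n)$ is independent of $S$. Put $G=\bG_{SS}$, $\Sigma_0=\xi^{-1}I+vG^2$,
\[
L_0=\frac{\phi(y;\beta_0\one,\Sigma_0)}{\phi(y;\bh_S,\sigma^2I)},\qquad
\bg=\beta_0\one+v\,\bG_{\cdot S}\,G\,\Sigma_0^{-1}(y-\beta_0\one).
\]
Then for every $\tau\ge1$,
\[
\Pr\big\{L_0\ge e^{-\tau}\ \text{and}\ \|(T\bg-\bh)_{S^c}\|^2>Cn\,\omega(\tau/n)\big\}\le Ce^{-\tau}.
\]
\end{lemma}
\pf The squared norm is at most $4n$, so we may assume that $\tau\le cn$ for a small absolute constant $c$. We work on the event $L_0\ge e^{-\tau}$ and discard a bounded number of events, each of probability at most $Ce^{-\tau}$. The bounds \eqref{eq:conc} are applied conditionally on $S$.

Given $S$, use an orthonormal eigenbasis of $G$ as coordinates in $\R^n$. Let $u_j\ge0$ be the eigenvalues of $\sqrt v\,G/\sigma$, and let $z_j$ and $\delta_j$ be the coordinates of $z$ and $(\bh_S-\beta_0\one)/\sigma$. Put
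\[
\kappa=\frac1{\xi\sigma^2},\qquad r_j=\kappa+u_j^2,\qquad w_j=\frac{\delta_j+z_j}{\sqrt{r_j}}.
\]
Then $w=\Sigma_0^{-1/2}(y-\beta_0\one)$ and
\begin{equation}\label{eq:loglr}
\sum_j(w_j^2-z_j^2+\log r_j)=-2\log L_0\le2\tau.
\end{equation}

\noindent\emph{Step 1: most $r_j$ are close to one.} A Gaussian integral gives $\Ex[L_0^{1/2}|S]=e^{-H}$, where
\[
H=\frac12\sum_j\log\cosh\Big(\frac{\log r_j}{2}\Big)+\frac14\sum_j\frac{\delta_j^2}{1+r_j}.
\]
By Markov's inequality, $\Pr(L_0\ge e^{-\tau},H>2\tau)\le e^{-\tau}$. So assume $H\le2\tau$. With $B=\{j:|\log r_j|\le1\}$, this implies
\begin{equation}\label{eq:bulk}
|B^c|+\sum_{j\notin B}|\log r_j|+\sum_{j\in B}\{(r_j-1)^2+\delta_j^2\}\le C\tau.
\end{equation}
Since $\tau\le cn$, the set $B$ is nonempty, and hence $\kappa\le e$.

\medskip\noindent\emph{Step 2: $w$ is close to $z$.} The $j$th term in \eqref{eq:loglr} equals
\[
(r_j^{-1}-1)(z_j^2-1)+2\delta_jz_j/r_j+\{\delta_j^2/r_j+r_j^{-1}-1+\log r_j\},
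\]
and the expression in braces is nonnegative. By \eqref{eq:conc} and \eqref{eq:bulk}, the sum of these terms over $B$ is at least $-C\tau$, and $\sum_{j\notin B}z_j^2\le C\tau$. Now \eqref{eq:loglr} and \eqref{eq:bulk} give $\sum_{j\notin B}w_j^2\le C\tau$. On $B$ we apply \eqref{eq:conc} and \eqref{eq:bulk} to $w_j-z_j=\delta_jr_j^{-1/2}+(r_j^{-1/2}-1)z_j$. Together these bounds give
\begin{equation}\label{eq:white}
\|w-z\|^2\le C\tau.
\end{equation}

\noindent\emph{Step 3: subtracting a multiple of the identity.} Put
\[
u_*=\sqrt{(1-\kappa)_+},\qquad \bE=\sqrt v\,\bG/\sigma-u_*I.
\]
Neither depends on $S$. The eigenvalues of $\bE_{SS}$ are $e_j=u_j-u_*$. If $\kappa\le1$ then $r_j-1=u_j^2-u_*^2$. If $\kappa>1$ then $u_*=0$ and $r_j-1\ge u_j^2$. In both cases
\begin{equation}\label{eq:e}
|e_j|(u_j+u_*)\le|r_j-1|.
\end{equation}
Let $O=\sqrt v\,G\Sigma_0^{-1/2}$, with eigenvalues $o_j=u_j/\sqrt{r_j}\in[0,1]$, and define
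\[
\bg^*=\beta_0\one+\sigma\,\bE_{\cdot S}\,Ow.
\]
Since $\bg=\beta_0\one+\sigma(\bE+u_*I)_{\cdot S}Ow$, the vectors $\bg$ and $\bg^*$ agree on $S^c$. On $S$, the coordinates of $\bg^*_S-\bh_S$ are $\sigma(z_j-d_jw_j)$, where
\[
d_j=\sqrt{r_j}-\frac{e_ju_j}{\sqrt{r_j}}=\frac{\kappa+u_ju_*}{\sqrt{r_j}}.
\]
The Cauchy--Schwarz inequality gives $0\le d_j\le\sqrt{\kappa+u_*^2}\le2$. For $j\in B$, \eqref{eq:e} gives $|d_j-1|\le C|r_j-1|$. Thus $\sum_j(d_j-1)^2\le C\tau$. Writing $z_j-d_jw_j=(1-d_j)z_j+d_j(z_j-w_j)$ and using \eqref{eq:conc} and \eqref{eq:white}, we obtain
\begin{equation}\label{eq:train}
\|\bg^*_S-\bh_S\|^2\le C\tau.
\end{equation}

\noindent\emph{Step 4: $\bg^*$ is close to a fixed subspace.} Let $\chi(t)=\min\{1,t^4+u_*^2t^2\}$. Since $u_j+u_*\ge\max(|e_j|,u_*)$, \eqref{eq:e} and \eqref{eq:bulk} give $\sum_j\chi(|e_j|)\le C\tau$. By Lemma \ref{l:sub} we may assume that $\psi_{2048j}(\bE)\le32\psi_j(\bE_{SS})$ for all $j\ge\tau$. As $\chi$ is nondecreasing on $[0,\infty)$ and $\chi(32t)\le32^4\chi(t)$,
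\[
\sum_i\chi(\psi_i(\bE))\le2048\lceil\tau\rceil+2048\cdot32^4\sum_j\chi(|e_j|)\le C\tau.
\]
Split the spectral decomposition as $\bE=\bE'+\bE''$, where $\bE'$ contains the eigenvalues of modulus greater than one. Let $V$ be spanned by $\one$ and the columns of $\bE'$. It does not depend on $S$, and the last display gives
\begin{equation}\label{eq:split}
\dim V\le C\tau,\qquad\|\bE''\|\le1,\qquad\|\bE''\|_4^4+u_*^2\|\bE''\|_F^2\le C\tau.
\end{equation}
We always have $|o_j-u_*|\le1$. For $j\in B$ we have $|o_j-u_*|\le|e_j|+C|r_j-1|$ and $e_j^4\le(r_j-1)^2$. Therefore $\|O-u_*I\|_4^4\le C\tau$. By H\"older's inequality for Schatten norms,
\[
\|\bE''_{\cdot S}O\|_F\le u_*\|\bE''\|_F+\|\bE''\|_4\,\|O-u_*I\|_4\le C\sqrt\tau.
\]
Also $\|\bE''_{\cdot S}O\|\le1$. So \eqref{eq:conc} and \eqref{eq:white} give $\|\bE''_{\cdot S}Ow\|\le\|\bE''_{\cdot S}Oz\|+\|w-z\|\le C\sqrt\tau$. That is, $\|\bg^*-\bg'\|\le C\sqrt\tau$ for some $\bg'\in V$.

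\medskip\noindent\emph{Step 5.} The statements in \eqref{eq:split} are not random. If they are false, the whole event $L_0\ge e^{-\tau}$ has already been discarded. Otherwise apply Lemma \ref{l:clip} to $V$ with $N=C\tau$. Clipping is a contraction that fixes $\bh$, so \eqref{eq:train} gives $\|(T\bg'-\bh)_S\|^2\le C\tau$. Hence $\|T\bg'-\bh\|^2$, and with it $\|T\bg^*-\bh\|^2$, is at most $Cn\,\omega(\tau/n)$. Since $\bg=\bg^*$ on $S^c$, the lemma follows. \done

From here on, $L_{\theta,\xi,v}=\phi(y;0,\Sigma_{\theta,\xi,v})/\phi_0(y)$. To discretize $\theta$ we use the following consequence of the monotonicity in (A2). If $F(\theta)$ is the sum of all entries of the kernel matrix $G_\theta$ of a finite list of points, then
\begin{equation}\label{eq:mono}
\|G_\theta-G_{\theta'}\|\le\sum_{i,j}|(G_\theta-G_{\theta'})_{ij}|=|F(\theta)-F(\theta')|.
\end{equation}

\begin{lemma}\label{l:unif}
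Assume (A1) and (A2). With probability at least $1-C/n$, for every integer $M\ge\log n$ and all $(\theta,\xi,v)$ with $\xi\in\Xi$, $v\le e^M$ and $L_{\theta,\xi,v}>e^{-M}$,
\[
R(T\hat h_{\theta,\xi,v})\le C\,\omega(M/n).
\]
\end{lemma}
\pf The bound is trivial for $M>n$. Fix $M\le n$. Let $\mathcal B$ be the event that $\|y\|\le n$ and that some such triple has $R>C_1\omega(M/n)$, where $C_1\ge32$ will be chosen. By continuity, a countable dense set of triples suffices to define $\mathcal B$.

Draw $x_{n+1},\dots,x_{2n}$ independently from $P$. Given training data in $\mathcal B$, choose a violating triple. Its squared errors at the new points lie in $[0,4]$ and have mean $R\ge32/n$. By Chebyshev's inequality their sum is at least $nR/2$ with probability at least $1/2$. Hence $\Pr(\mathcal B)\le2\Pr(\mathcal B')$, where $\mathcal B'$ is the event that $\|y\|\le n$ and some such triple has
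\begin{equation}\label{eq:ghost}
\sum_{i>n}\{T\hat h_{\theta,\xi,v}(x_i)-h(x_i)\}^2>C_1n\,\omega(M/n)/2.
\end{equation}
By exchangeability we may condition on the $2n$ points and let the training indices be a uniform subset $S$ of size $n$. Let $\bG_\theta$ be the kernel matrix of all $2n$ points, and let $\bh$ be the vector of values of $h$ at them.

Take $\beta_0=\hat\beta_0$ and minimize \eqref{eq:ridge} over the remaining coefficients. In the notation of Lemma \ref{l:main}, the values of $\hat h_{\theta,\xi,v}$ at the $2n$ points then form the vector $\bg$, and
\[
y^T\Sigma^{-1}y=(y-\beta_0\one)^T\Sigma_0^{-1}(y-\beta_0\one)+\beta_0^2/v.
\]
Since $\det\Sigma\ge\det\Sigma_0$, we have $L_0\ge L_{\theta,\xi,v}$. Also $\beta_0^2\le v\xi\|y\|^2\le e^{4M}$.

Regard $\log L_0$ and $\bg$ as functions of $(\bG,\xi,v,\beta_0)$ on the convex set where $\bG$ is symmetric with entries in $[0,1]$, $\xi\in\Xi$, $0\le v\le e^M$ and $|\beta_0|\le e^{2M}$. There $\|\Sigma_0^{-1}\|\le n\le e^M$, so both functions have Lipschitz constants at most $e^{CM}$ when $\|y\|\le n$. The function $F$ in \eqref{eq:mono} takes values in $[0,4n^2]$. So there is a set $\mathcal N$ of at most $e^{CM}$ values of $(\theta,\xi,v,\beta_0)$, depending on neither $S$ nor $z$, that approximates $\log L_0$ within one and $\bg$ within Euclidean distance one.

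Apply Lemma \ref{l:main} at each point of $\mathcal N$ with $\tau=\log|\mathcal N|+M+1\le CM$. For a large enough $C_1$, this excludes \eqref{eq:ghost} outside an event of probability $C|\mathcal N|e^{-\tau}\le Ce^{-M}$. Summing over $M\ge\log n$ completes the proof. \done

The next lemma is where the threshold $1/2$ enters the upper bound. For the Gaussian and Laplace kernels and $\theta\le\theta_0$, a kernel matrix at $\theta$ is the entrywise product of the matrix at $\theta_0$ and a correlation matrix. By the Schur product theorem,
\begin{equation}\label{eq:schur}
G_{\theta_0}\succeq\psi I\quad\text{implies}\quad G_\theta\succeq\psi I\quad\text{for all }\theta\le\theta_0.
\end{equation}

\begin{lemma}\label{l:tail}
Assume (A1) and (A2), and condition on the covariates. Each of the following holds with probability at least $1-C/n$, where $C$ depends only on $\alpha'$.
\begin{enumerate}[label=(\roman*)]
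\item If $0<\alpha'<1/2$, then $L_{\theta,\xi,v}\le Cn^{36}v^{-\alpha'}$ for all $\theta>0$, $\xi\in\Xi$ and $v\ge1$.
\item In the setting of the last part of Theorem \ref{t:oracle}, with $\alpha'=\alpha+1$, we have $L_{\theta,\xi,v}\le Cn^{36}\psi_*^{-r_1}v^{-\alpha'}$ for all $\theta\le\theta_0$, $\xi\in\Xi$ and $v\ge1$.
\end{enumerate}
\end{lemma}
\pf Let $c_1\ge\dots\ge c_n$ be the eigenvalues of $\Sigma=\Sigma_{\theta,\xi,v}$. In an eigenbasis of $\Sigma$, $L_{\theta,\xi,v}$ is a product of $n$ independent likelihood ratios. The $i$th has mean one and is at most $c_i^{-1/2}e^{z_i^2/2}$, because $\sigma\le1$. For $0<\rho<1$ and $k\le n$, Jensen's inequality applied to the last $n-k$ factors gives
\begin{equation}\label{eq:moment}
\Ex L_{\theta,\xi,v}^\rho\le(1-\rho)^{-k/2}(c_1\cdots c_k)^{-\rho/2}.
\end{equation}

Put $\delta(\theta)=1-\min_{i,i'}k_\theta(x_i,x_{i'})$. For integers $j,l\ge0$, let $\mathcal C_{jl}$ be the set of triples with
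\[
\xi\in\Xi,\qquad e^j\le v<e^{j+1},\qquad e^l\le1+e^{j/2}\delta(\theta)<e^{l+1}.
\]
This set is empty unless $l\le j/2+1$. On it, the sum $F(\theta)$ of the entries of $G_\theta$ ranges within an interval of length $n^2e^{l+1-j/2}$. Discretize $F(\theta)$ with mesh $n^{-5}e^{-j/2}$, and $\log\xi$ and $\log v$ with mesh $n^{-4}$. This gives a net in $\mathcal C_{jl}$ with at most $Cn^{16}e^l$ points.

We have $\Sigma=WW^T$ with $W=[\xi^{-1/2}I,\sqrt vK_\theta]$, and $\|W^Tu\|\ge n^{-1/2}\|u\|$ for every $u$. By \eqref{eq:mono}, moving to the neighbouring net point multiplies $\|W^Tu\|$ by a factor in $[1-Cn^{-4},1+Cn^{-4}]$. When $\|y\|\le n$ we have $y^T\Sigma^{-1}y\le n^3$, so $\log L_{\theta,\xi,v}$ changes by at most $C$. It therefore suffices to treat the net points.

(i) The intercept column gives $c_1\ge v\ge e^j$. Some $2\times2$ principal submatrix of $G_\theta$ has smaller eigenvalue $\delta(\theta)$, so interlacing gives $\psi_2(G_\theta)\ge\delta(\theta)$. Hence $c_2\ge n^{-1}+v\delta(\theta)^2\ge e^{2l}/(2n)$. As $\alpha'<1/2$, we can choose $\rho\in(1/2,1)$ with $\rho(1-\alpha')>1/2$. Use \eqref{eq:moment} with $k=2$ and Markov's inequality. The probability that $L_{\theta,\xi,v}>n^{36}e^{-\alpha'j}$ at a net point of some $\mathcal C_{jl}$ is at most
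\[
Cn^{16+1/2-18}\sum_{j\ge0}\ \sum_{l\le j/2+1}e^{(1-\rho)l}e^{-\rho(1/2-\alpha')j}
\le\frac Cn\sum_{j\ge0}e^{\{1/2-\rho(1-\alpha')\}j}\le\frac Cn.
\]

(ii) Construct the nets within $\theta\le\theta_0$. By \eqref{eq:schur} and interlacing, $c_{r_1}\ge v\psi_*^2$. Use \eqref{eq:moment} with $k=r_1$ and $\rho=1/2$. For each $j$ there are at most $Cn^{16}e^{j/2}$ net points. So the probability that $L_{\theta,\xi,v}>n^{36}\psi_*^{-r_1}e^{-\alpha'j}$ at one of them is at most $Cn^{-2}\sum_je^{(2+2\alpha'-r_1)j/4}$. The series converges because $r_1\ge2\alpha'+3$. \done

\begin{lemma}\label{l:delta}
Under (A2), for all $\theta,v>0$ and $g\in\mathcal H_\theta$,
\[
\Delta_n\le\frac2{\sigma^2}\sum_i\{h(x_i)-g(x_i)\}^2+\frac{\|g\|_\theta^2}{\sigma\sqrt v}+\frac bv+D(\theta,v),
\qquad D(\theta,v)\le\frac{2n\sqrt v}{\sigma}.
\]
\end{lemma}
\pf The vector $g_n=(g(x_i))_i$ equals $G_\theta^{1/2}u$ for some $u$ with $\|u\|\le\|g\|_\theta$. Since $t/(\sigma^2+vt^2)\le1/(2\sigma\sqrt v)$,
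\[
\min_{\gamma\in\R^n}\bigg\{\frac{\|g_n-G_\theta\gamma\|^2}{\sigma^2}+\frac{\|\gamma\|^2}v\bigg\}=g_n^T(\sigma^2I+vG_\theta^2)^{-1}g_n\le\frac{\|g\|_\theta^2}{2\sigma\sqrt v}.
\]
The first bound follows on taking $\beta=(0,\gamma)$ in \eqref{eq:delta}. For the second, $K_\theta K_\theta^T=\one\one^T+G_\theta^2$, and $\det(I+A+B)\le\det(I+A)\det(I+B)$ for positive semidefinite $A$ and $B$. Using $\log(1+t^2)\le t$ for $t\ge0$ and ${\rm tr}\,G_\theta=n$, we get $D(\theta,v)\le(\sqrt n+n)\sqrt v/\sigma$. \done

\section{Appendix B: Proof of Theorems}

\noindent\textbf{Proof of Theorem \ref{t:rvm}}\\
Let $\hat\beta$ be the posterior mean of $\beta$ in RVM and put ${\rm RSS}=\|y-K_\theta\hat\beta\|^2$. Apart from the constant $n\log2\pi$, minus twice the logarithm of \eqref{eq:rvm} is
\begin{equation}\label{eq:Q}
Q=-n\log\xi+\xi\,{\rm RSS}+\log\det(I+\xi K_\theta\Gamma K_\theta^T)+\sum_{j:\lambda_j<\infty}\lambda_j\hat\beta_j^2.
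\end{equation}
Dropping the last two terms and minimizing over $\xi$ shows that $Q\ge n+n\log({\rm RSS}/n)$.

The $x_i$ are almost surely distinct, so $G_\theta\to I$ as $\theta\to0$. Taking $\xi=n$ and $\Gamma={\rm diag}(0,y_1^2,\dots,y_n^2)$ gives $\inf Q\le n+\sum_i\log(y_i^2+1/n)$. Put $\eta=\Ex\log y_1^2$. Apply the law of large numbers to $\log(y_i^2+\varepsilon)$ and let $\varepsilon\downarrow0$. It follows that, almost surely, the fitted RVM satisfies
\begin{equation}\label{eq:rss}
Q\le n\{1+\eta+o(1)\},\qquad{\rm RSS}/n\le e^\eta+o(1).
\end{equation}
Given $x_1$, the variable $y_1^2/\sigma^2$ is chi-squared with $1+2N$ degrees of freedom, where $N$ is Poisson with mean $h(x_1)^2/(2\sigma^2)$. Further, $\Ex\log\chi^2_{k+2}-\Ex\log\chi^2_k=2/k\le2$ and $\Ex\log\chi_1^2=-1.2703\ldots$. Hence
\begin{equation}\label{eq:eta}
\eta\le\log\sigma^2-1.27+\sigma^{-2}\int h^2dP.
\end{equation}

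(i) Here $e^\eta<\sigma^2$. The triangle inequality and \eqref{eq:rss} give $n^{-1/2}\|K_\theta\hat\beta-h_n\|\ge\sigma-e^{\eta/2}-o(1)$.

(ii) Let $P_0$ be the law of $\sum_{j\ge1}\zeta_j\exp(-16^j)$, where the $\zeta_j$ are independent Bernoulli$(1/2)$ variables. Let $P$ be the equal mixture of $P_0$ and the uniform distribution on $[1,2]$. It has no atoms, and $\int h^2dP<0.3$. By \eqref{eq:rss} and \eqref{eq:eta}, ${\rm RSS}\le0.4n$ eventually.

Since $\xi\le n$, \eqref{eq:rss} shows that the last two terms of \eqref{eq:Q} are at most $Cn\log n$. Every column of $K_\theta$ has norm at least one, so $\xi/\lambda_j\le e^{Cn\log n}$ for all $j$. Consequently $\sum_j|\hat\beta_j|\le e^{Cn\log n}$.

Fixing the first $\lceil\log_4n\rceil$ digits $\zeta_j$ divides the support of $P_0$ into at most $2\sqrt n$ clusters of diameter at most $e^{-n^2}$. The kernel has Lipschitz constant at most $1/\theta$. If $\theta\ge e^{-n^2/2}$, then both $\hat h_{\rm RVM}$ and $h$ vary by $o(1)$ on each cluster, uniformly. In that case RSS is at least the within cluster sum of squares of the $z_i$, less $o_P(n)$. That sum is $n/2+o_P(n)$, which contradicts ${\rm RSS}\le0.4n$.

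So $\theta<e^{-n^2/2}$ with probability tending to one. Then $\hat h_{\rm RVM}=\hat\beta_0+o(1)$ uniformly at points whose distance from every $x_i$ is at least $n^{-2}$. These points cover all of $[1,2]$ except a set of length at most $2/n$. The variance of $h$ under the uniform distribution on $[1,2]$ is $1/48$. Therefore $R(T\hat h_{\rm RVM})\ge1/96-o(1)$. \done

\noindent\textbf{Proof of Theorem \ref{t:flat}}\\
In this proof constants may depend on the data and on $(a,b)$. Put $t=\theta^{-2}$, $\psi_j=\psi_j(K_\theta)$ and $f(v)=\prod_j(1+\xi v\psi_j^2)^{-1/2}$. Since $0\le y^T\Sigma^{-1}y\le\xi\|y\|^2$ and $\Xi$ is compact,
\begin{equation}\label{eq:comp}
c\,f(v)\le\phi(y;0,\Sigma_{\theta,\xi,v})\le C\,f(v)\quad\text{for all }\theta,\xi,v.
\end{equation}

(i) For $\theta\le\theta_0$, \eqref{eq:schur} gives $f(v)\le C(1+v)^{-n/2}$. As $0<\alpha<n/2$, the integral \eqref{eq:m} is bounded there. If $\theta\to\infty$ and $\xi\to\xi_0$, then $K_\theta\to\one\one^T$ and $f(v)\to\{1+\xi_0n(n+1)v\}^{-1/2}$. The integral of this limit against $v^{\alpha-1}e^{-b/v}$ is infinite, because $\alpha\ge1/2$. Fatou's lemma and the compactness of $\Xi$ give the claim.

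(ii) Let $t\le1$ and $u\in\R^r$. Expanding $\exp(2tx_i^Tx_j)$ over multi-indices $\nu$ gives
\[
\sum_{i,j\le r}u_iu_jk_\theta(x_i,x_j)=\sum_\nu\frac{(2t)^{|\nu|}}{\nu!}\Big(\sum_{j\le r}u_je^{-t\|x_j\|^2}x_j^\nu\Big)^2\ge c\,t^{r-1}\|u\|^2,
\]
since polynomials of degree at most $r-1$ interpolate arbitrary values at $r$ distinct points. Thus $\psi_r\ge ct^{r-1}$.

Put $v_0=\max\{2,1/(\xi\psi_r^2)\}$. For $v\ge v_0$ we have $f(v)\le f(v_0)(2v_0/v)^{r/2}$. Integrating over $[v_0/2,v_0]$ gives $m_{\theta,\xi}(y)\ge cv_0^\alpha f(v_0)$. As $r/2>\alpha+1/2$, these bounds and \eqref{eq:comp} imply
\[
\Ex[\sqrt v\,|\,y,\theta,\xi]\le C\sqrt{v_0}\le Ct^{-(r-1)}.
\]
In $\hat h_{\theta,\xi,v}$, replace each $\exp(-t\|x-x_j\|^2)$ by its Taylor polynomial of degree $r-1$ in $t$. The result $g_v$ is a polynomial in $x$ of degree at most $2r-2$. Since $\|\hat\beta\|\le C\sqrt v$, on any bounded set $\mathcal X$ we have
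\begin{equation}\label{eq:poly}
\Ex\Big[\sup_{\mathcal X}|\hat h_{\theta,\xi,v}-g_v|\ \Big|\ y,\theta,\xi\Big]\le Ct^r\,\Ex[\sqrt v\,|\,y,\theta,\xi]\le Ct.
\end{equation}
The posterior mean of $g_v$ is the required polynomial.

(iii) Let $A(x)=(0,\|x-x_1\|^2,\dots,\|x-x_n\|^2)^T$, and let $A$ be the matrix with rows $A(x_i)^T$. Substitute
\[
v=u/t^2,\qquad\beta=\frac{\mu\one}{n+1}-\frac\gamma t,\qquad\mu\in\R,\quad\one^T\gamma=0.
\]
Given $u$, the prior makes $\mu$ and $\gamma$ independent, with $\mu\sim N(0,(n+1)u/t^2)$ and $\gamma\sim N(0,uI)$ on $\one^\perp$. As $t\to0$, $h_{\theta,\beta}(x)\to\mu+A(x)^T\gamma$. The quadratic function in \eqref{eq:ridge} therefore converges to
\[
\xi_0\|y-\mu\one-A\gamma\|^2+\|\gamma\|^2/u,
\]
which is strictly convex on $\R\times\one^\perp$. Let $(\mu_u,\gamma_u)$ be its minimizer. For each $u$ it follows that $\hat h_{\theta,\xi,v}(x)\to\mu_u+A(x)^T\gamma_u$. The Gaussian integral over $(\mu,\gamma)$ also converges. The prior density of $\mu$ contributes a factor $t$, so $t^{-1}\phi(y;0,\Sigma_{\theta,\xi,v})$ tends to a limit $f_\infty(u)\in(0,\infty)$.

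The map $(\mu,\gamma)\mapsto\mu\one+A\gamma$ on $\R\times\one^\perp$ has rank $q+1$, because the first column of $A$ is zero. Since $t\|\beta\|\le\|(\mu,\gamma)\|$, we get $\psi_{q+1}\ge ct$ for small $t$. Also $\psi_1\ge1$. By \eqref{eq:comp} and \eqref{eq:ridge},
\begin{gather*}
t^{-1}\phi(y;0,\Sigma_{\theta,\xi,v})\le Cu^{-1/2}(1+u)^{-q/2},\\
|\hat h_{\theta,\xi,v}(x)|\le|\hat h_{\theta,\xi,v}(x_1)|+C_xt\|\hat\beta\|\le C_x(1+\sqrt u).
\end{gather*}
The product of these bounds is integrable against $u^{\alpha-1}du$, since $1<2\alpha<q$. By dominated convergence, $t^{2\alpha-1}m_{\theta,\xi}(y)\to\int f_\infty(u)u^{\alpha-1}du$. Similarly, $\bar h_{\theta,\xi}(x)$ tends to the average of $\mu_u+A(x)^T\gamma_u$ under the density proportional to $f_\infty(u)u^{\alpha-1}$. This limit has the stated form. \done

\noindent\textbf{Proof of Theorem \ref{t:oracle}}\\
Constants now depend only on $(a,b)$. First let $\alpha<1/2$. The intercept column gives $\phi(y;0,\Sigma_{\theta,\xi,v})\le n^{n/2}(1+v)^{-1/2}$ for $\xi\in\Xi$, so \eqref{eq:m} is bounded. Fix $\alpha'$ with $\max(\alpha,0)<\alpha'<1/2$, and work on the events of Lemmas \ref{l:unif} and \ref{l:tail}(i).

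(i) Fix $(\theta,\xi)$ and put $M_0=\log n+\log_+\{\phi_0(y)/m_{\theta,\xi}(y)\}$. The posterior density of $v$ is at most $e^{M_0}L_{\theta,\xi,v}v^{\alpha-1}e^{-b/v}$. Take $M_1=C_1M_0$ with $C_1$ large. By Lemma \ref{l:tail}(i), the posterior probability of $v>e^{M_1}$ is at most
\[
Ce^{M_0}n^{36}e^{-(\alpha'-\alpha)M_1}\le1/n.
\]
The prior mass of $(0,e^{M_1}]$ is at most $Ce^{CM_1}$. So for an integer $M$ with $M_1\le M\le CM_0$, chosen large enough, the posterior probability of $\{v\le e^{M_1},L_{\theta,\xi,v}\le e^{-M}\}$ is also at most $1/n$. Lemma \ref{l:unif} applies to all remaining values of $v$. Since $R$ is convex and $R(T\hat h_{\theta,\xi,v})\le4$ always,
\[
R(\tilde h_{\theta,\xi})\le C\omega(M/n)+8/n\le C\omega(M_0/n).
\]

(ii) By (i), it is enough to show that $\sup m_{\theta,\xi}(y)\ge\phi_0(y)e^{-C(\Delta_n+\log n)}$ with probability at least $1-1/n$. Given the covariates, choose $(\theta_*,v_*,\beta_*)$ at which the expression in \eqref{eq:delta} is at most $\Delta_n+1$. Put $\xi_*=\sigma^{-2}\in\Xi$, $u=(h_n-K_{\theta_*}\beta_*)/\sigma$ and $v_1=v_*+\sigma^2/\{n(n+1)\}$. Since $\Ex\exp(u^Tz-\|u\|^2/2)=1$, we have $2u^Tz\le\|u\|^2+2\log n$ with probability at least $1-1/n$.

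Let $v\in[v_1,2v_1]$. As ${\rm tr}(K_\theta K_\theta^T)\le n(n+1)$, we have $D(\theta_*,v)\le2D(\theta_*,v_*)+2$. So \eqref{eq:ridge} gives
\[
-2\log L_{\theta_*,\xi_*,v}\le D(\theta_*,v)+\|u\|^2+2u^Tz+\|\beta_*\|^2/v_*\le2\Delta_n+4+2\log n.
\]
The prior mass of $[v_1,2v_1]$ is at least $c\exp(-|\alpha\log v_1|-b/v_*)$. Here $b/v_*\le\Delta_n+1$, and
\[
-4\log n\le\log v_1\le\log(1+v_*)\le D(\theta_*,v_*)\le\Delta_n+1.
\]
Integrating over $[v_1,2v_1]$ in \eqref{eq:m} gives the required lower bound.

Finally let $\alpha\ge1/2$ and $\theta\le\theta_0$. Almost surely $0<\psi_*\le1$. By \eqref{eq:schur}, $K_\theta$ has $r_1>2\alpha$ singular values that are at least $\psi_*$, so \eqref{eq:m} is bounded. Repeat the proof of (i), using Lemma \ref{l:tail}(ii) and adding $\log(1/\psi_*)$ to $M_0$. The extra factor $\psi_*^{-r_1}$ is at most $e^{r_1M_0}$ and is absorbed in the choice of $C_1$. The proof of (ii) is unchanged. \done

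\noindent\textbf{Proof of Theorem \ref{t:iff}}\\
Let $a>-1/2$. The space $\mathcal H_1$ is dense in $L^2(P)$. Indeed, if $g$ is orthogonal to every $k_1(\cdot,x)$, then the signed measure $g\,dP$ has zero convolution with a Gaussian density, and so it vanishes. For $g\in\mathcal H_1$, Lemma \ref{l:delta} with $v=n^{-1/2}$ gives $\Delta_n/n\le2R(g)/\sigma^2+o_P(1)$. Hence $\Delta_n/n\to0$ in probability. Every maximizing sequence eventually reaches half of the finite supremum, so Theorem \ref{t:oracle}(ii) gives consistency.

Let $a\le-1/2$, let $P$ be uniform on $[0,1]^p$, and let $n\ge r$, with $r$ as in Theorem \ref{t:flat}. Along a maximizing sequence $\theta_k\to\infty$. By \eqref{eq:poly}, $\tilde h_{\theta_k,\xi_k}$ is then uniformly within $o(1)$ of an average $g$ of clipped polynomials of degree at most $2r-2$. On a line, each such polynomial has at most $2r-2$ monotone pieces. So $|g|\le1$, and $g$ has total variation at most $4r-4$ on every line.

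Take $h(x)=\sin(2\pi Nx^{(1)})$, where $x^{(1)}$ is the first coordinate and $N=6r$. Integration by parts in $x^{(1)}$ gives $|\int gh\,dP|\le(4r-2)/(2\pi N)\le1/8$. Therefore $R(g)\ge1/2-2|\int gh\,dP|\ge1/4$. \done

\noindent\textbf{Proof of Theorem \ref{t:rates}}\\
(i) Take $g=h$ in Lemma \ref{l:delta} and take the infimum over $v$. This gives $\Delta_n\le3\sqrt n\,\|h\|_\theta/\sigma$. Now apply Theorem \ref{t:oracle}(ii).

(ii) Put $\theta=n^{-1/(2s+d)}$ and $v=\theta^{-2p}$. We approximate $h$ as in \citet[Lemma 4.3]{vv}. Multiplying by a smooth cutoff gives a compactly supported function $h_1$ that equals $h$ on the support of $P$ and has H\"older norm and $L^2(\R^p)$ norm at most $C$. Let $\varphi$ be a real Schwartz function whose Fourier transform has compact support and equals one near the origin. Let $g$ be the convolution of $h_1$ with $\theta^{-p}\varphi(\cdot/\theta)$. All moments of $\varphi$ of positive order vanish, so $\sup|g-h_1|\le C\theta^s$. With $\mathcal F$ denoting the Fourier transform,
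\[
\|g\|_\theta^2=c\,\theta^{-p}\int|\mathcal Fg(w)|^2e^{\theta^2\|w\|^2/4}dw\le C\theta^{-p}.
\]
Lemma \ref{l:delta} therefore gives $\Delta_n\le Cn\theta^{2s}+C+D(\theta,v)$.

To bound $D(\theta,v)$, assign each $x_i$ to one of at most $A\theta^{-d}$ balls of radius $\theta$. If $x$ lies in the ball with centre $o$, write
\[
k_\theta(x,x')=e^{-\|x-o\|^2/\theta^2}e^{-\|x'-o\|^2/\theta^2}\exp\{2(x-o)^T(x'-o)/\theta^2\}
\]
and keep the first $J$ terms of the series for the last factor. With $\rho=\|x'-o\|/\theta$, the error is at most
\[
\frac{(2\rho)^J}{J!}e^{2\rho-\rho^2}\le e^{-J}e^{2e\rho+2\rho-\rho^2}\le Ce^{-J}.
\]
The truncated rows belonging to one ball have rank at most $J^p$. Hence $K_\theta$ is within $Cne^{-J}$, in operator norm, of a matrix of rank at most $1+A\theta^{-d}J^p$. It follows that
\[
D(\theta,v)\le(1+A\theta^{-d}J^p)\log\{1+vn(n+1)/\sigma^2\}+Cvn^3e^{-2J}/\sigma^2.
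\]
Taking $J=\lceil C\log n\rceil$ gives $\Delta_n\le Cn^{d/(2s+d)}(\log n)^{p+1}$. Theorem \ref{t:oracle}(ii) completes the proof. \done

\end{document}
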